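\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage{bbm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbbm 1}
\newcommand{\op}{\mathrm{op}}
\newcommand{\LR}{\mathcal L}
\newcommand{\Lb}{\overline{\mathcal L}}
\newcommand{\FF}{\mathcal F}
\newcommand{\VV}{\mathcal V}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Sharp Threshold for Recovering the Low-Rank Drift Component of High-Dimensional L\'evy-Driven Ornstein--Uhlenbeck Processes}
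\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Running title:} Critical Horizon for L\'evy--OU Common Modes
\end{center}

\begin{abstract}
We determine the observation horizon at which the low-rank part of the drift of a $d$-dimensional L\'evy-driven Ornstein--Uhlenbeck process becomes learnable. The drift is $S_0+\sum_j\theta_ju_ju_j^\top$, with uniformly distributed modes $u_j$ and an arbitrary bounded dissipative background $S_0$. The noise is a Brownian motion plus jumps. We give an explicit constant $\Lambda(\theta)$ such that the transition occurs at $T=d/\max_j\Lambda(\theta_j)$. Below this horizon, no estimator correlates with the modes and no test detects them consistently, even if $S_0$ is known and the path is observed continuously. Above it, a polynomial-time spectral procedure does both. For sparse $S_0$ and compound-Poisson jumps, the same horizon is attained from high-frequency observations without knowledge of $S_0$, the $\theta_j$, or the L\'evy measure. The threshold depends on the jumps through their covariance and through a fourth-order term that measures simultaneous jumps.
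\end{abstract}

\section{Introduction}

The drift matrix of a high-dimensional Ornstein--Uhlenbeck (OU) process describes how its coordinates pull on one another. Estimation rates are available for sparse drifts \citep{GM2019,DS2024,DJ2026} and for nearly low-rank drifts \citep{MPP2026}. \citet{Palaisti2026} studied the L\'evy-driven model
\begin{equation}
dX_t=-A_0X_t\,dt+dZ_t,\qquad A_0=L_0+S_0,\qquad 0\le t\le T,\label{eq:ou}
\end{equation}
in which a low-rank matrix $L_0$ represents common modes and a sparse matrix $S_0$ represents direct interactions; see \citet{BLM2019} for the discrete-time analogue.

The experiments of \citet{Palaisti2026} leave a basic question open. The penalized estimator improves on the Lasso for the total drift, but it does not find the common modes. Its relative error for $L_0$ stays near one. Its estimated subspace is about as accurate as a random subspace at two of the three horizons, and improves only at the third. Is this a limitation of the estimator or of the data? Bounds of order $d/T$ with unspecified constants cannot decide this, because the question concerns $T$ proportional to $d$.

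We answer it with an exact threshold. As in those experiments, we take $L_0=\sum_{j\le r}\theta_ju_ju_j^\top$ with random directions, and $Z$ a Brownian motion plus jumps. From $S_0$, the L\'evy measure and a strength $\theta$, we construct in \eqref{eq:N} a positive semidefinite matrix $N$, and set
\[
\Lambda(\theta)=\theta^2\Big\{d^{-1}\tr N+\sqrt{d^{-1}\tr N^2}\Big\}.
\]
The main result has the following form: for fixed $\varepsilon>0$ and $d\to\infty$,
\begin{equation}
\begin{aligned}
T\le(1-\varepsilon)\,d/\max\nolimits_j\Lambda(\theta_j)&:\quad\text{no procedure detects or correlates with }L_0,\\
T\ge(1+\varepsilon)\,d/\max\nolimits_j\Lambda(\theta_j)&:\quad\text{a spectral procedure does both.}
\end{aligned}\label{eq:schematic}
\end{equation}
The precise statements are Theorems~\ref{thm:below} and~\ref{thm:above}. The background need not be symmetric or normal, and the jumps may be anisotropic and of infinite activity. Theorem~\ref{thm:adaptive} shows that having to estimate a sparse background does not move the threshold. In the simplest case, $S_0=a_0I_d$ without jumps, the critical horizon is $4b^3d/(b^2-a_0^2)^2$, where $b=a_0+\theta$.

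Sharp transitions of this kind originate with the spiked covariance model \citep{BBP2005}, for which \citet{OMH2013} and \citet{PWBM2018} proved matching statistical lower bounds. The closest earlier result is that of \citet{MM2019} on weak recovery from independent samples in single-index models. It suggests the formula just given, since for scalar $S_0$ and Gaussian noise the Fourier coefficients of the path are approximately independent spiked vectors. Recent extensions treat inhomogeneous, multi-view and multi-index Gaussian models \citep{DK2025,DHL2026,YSL2026,KMP2026}. These results do not cover \eqref{eq:ou}. Here the data form one dependent, non-Gaussian trajectory, the null law is not rotationally invariant, and the background feeds each mode into further directions. The usual second-moment proof also fails: already in the simplest case, the likelihood ratio has infinite variance for large $T$ when $b<a_0/\sqrt2$.

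The proof has four parts. First, we bound a truncated second moment of the likelihood ratio over pairs of nearly orthogonal modes. Truncation follows \citet{PWBM2018}, and the restriction to small overlaps is that of the Franz--Parisi criterion \citep{BEHSWZ2022}. Such local bounds ordinarily indicate only a computational barrier. Second, we turn the local bound into a statistical one. The log-likelihood is quadratic in the mode, so a rotation of many posterior samples converts one large overlap into many small ones without changing the total likelihood. This step, a relative of the doubling argument of \citet{Lieb1990}, is iterated along the time axis. Third, above the threshold, we show that the likelihood ratio is exponentially large by means of self-avoiding products over time blocks, in the spirit of \citet{Massoulie2014} and \citet{HS2017}. Fourth, a martingale inequality and eigenvalue interlacing convert this growth into an informative eigenvector. No limiting spectral distribution has to be computed.

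\section{Model, critical horizon, and estimator}\label{sec:model}

\subsection{L\'evy-driven OU model with common modes}

We write $|x|$ for the Euclidean norm, and $\|M\|_{\op}$, $\|M\|_F$, $\|M\|_1$, $\|M\|_\infty$ for the operator, Frobenius, entrywise $\ell_1$ and entrywise maximum norms. Let $\tau(M)=d^{-1}\tr M$, let $\lambda_1(M)$ be the largest eigenvalue of a symmetric matrix, and let $\theta^-=\max(-\theta,0)$. Integrals against $du$ or $dv$ refer to the uniform probability measure on the unit sphere. Limits are taken as $d\to\infty$. The constants $c,C>0$ do not depend on $d$ and may change from line to line.

\begin{assumption}[Model]\label{ass:model}
The following hold with $r$, $\theta_j$, $a>0$, $K$ and $K_p$ independent of $d$.
\begin{enumerate}
\item $L_0=\sum_{j=1}^r\theta_ju_ju_j^\top$, where $0<|\theta_j|\le K$ and the $u_j$ are independent uniform unit vectors, independent of $Z$.
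\item $S_0$ is deterministic, $\|S_0\|_{\op}\le K$, and $\frac12(S_0+S_0^\top)\succeq(a+\sum_j\theta_j^-)I_d$.
\item $Z=W+J$, where $W$ is a standard Brownian motion and $J$ is an independent pure-jump L\'evy martingale whose L\'evy measure satisfies
\[
\sup_{|x|=1}\int|\ip xz|^p\,\nu(dz)\le K_p\qquad\text{for every }p\ge2.
\]
\item Given the modes, $X$ is the stationary solution of \eqref{eq:ou}, and $T/d\to\alpha\in(0,\infty)$.
\end{enumerate}
\end{assumption}

The third condition allows $\nu=0$, independent coordinatewise jumps with bounded moments, and common jumps with law $\mathcal N(0,I_d)$ arriving at a fixed rate. We put $\nu_2=\int zz^\top\nu(dz)$ and $\Sigma=I_d+\nu_2$.

\subsection{The critical horizon}

Fix $\theta\in\{\theta_1,\dots,\theta_r\}$, and let $G$ solve the linear matrix equation
\begin{equation}
G'(t)=-G(t)S_0-\theta\,\tau(G(t))I_d,\qquad G(0)=I_d.\label{eq:G}
\end{equation}
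The row vector $u^\top G(t)$ approximates the impulse response of a typical mode $u$. Define
\begin{gather}
\psi(t)=\int_0^\infty\tau\big(G(t+s)\Sigma G(s)^\top\big)\,ds,\qquad
\kappa=\int_0^\infty\!\!\int_0^\infty\!\!\int\frac{\ip{G(s)z}{G(t)z}^2}{d^2}\,\nu(dz)\,ds\,dt,\nonumber\\
N=\int_0^\infty\Big[\big(G(t)-\theta\psi(t)I_d\big)\big(G(t)-\theta\psi(t)I_d\big)^\top+G(t)\nu_2G(t)^\top\Big]dt+\frac{\theta^2\kappa}{2}I_d.\label{eq:N}
\end{gather}

\begin{definition}\label{def:critical}
The \emph{critical horizon} of a mode of strength $\theta$ is $d/\Lambda(\theta)$, where
\[
\Lambda(\theta)=\theta^2\big\{\tau(N)+\sqrt{\tau(N^2)}\big\}.
\]
\end{definition}

Since $\tau(G)^2\le\tau(GG^\top)$, equation \eqref{eq:G} gives $\frac d{dt}\tau(GG^\top)\le-2a\tau(GG^\top)$. Hence
\begin{equation}
|\tau(G(t))|\le e^{-at},\qquad G(t)=e^{-tS_0}-\theta\int_0^t\tau(G(s))e^{-(t-s)S_0}\,ds.\label{eq:duhamelG}
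\end{equation}
It follows that $\|G(t)\|_{\op}\le Ce^{-ct}$, and that $\kappa$, $\|N\|_{\op}$ and $\Lambda$ are bounded.

\subsection{The likelihood matrix}

Given $S_0$ and $\nu$, a continuous record determines $J$ and
\[
Y_t=X_t-X_0-J_t+\int_0^tS_0X_s\,ds=W_t-\int_0^tL_0X_s\,ds.
\]
For $\vartheta\in\R$, set
\begin{equation}
\Gamma_t=\int_0^tX_sX_s^\top ds,\quad \Xi_t=\int_0^tX_s\,dY_s^\top,\quad
H_t(\vartheta)=-\frac\vartheta2(\Xi_t+\Xi_t^\top)-\frac{\vartheta^2}2\Gamma_t.\label{eq:H}
\end{equation}
We omit the subscript when $t=T$. By Girsanov's theorem, applied conditionally on $J$, the likelihood ratio of the drift $S_0+L$ against $S_0$, for a common initial value, is
\begin{equation}
\exp\Big(-\int_0^t\ip{LX_s}{dY_s}-\frac12\int_0^t|LX_s|^2ds\Big).\label{eq:girsanov}
\end{equation}
For $L=\vartheta vv^\top$ with $|v|=1$, this equals $\exp(v^\top H_t(\vartheta)v)$. For symmetric $H$, put
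\[
\FF(H)=\log\int e^{v^\top Hv}\,dv .
\]
With $\Theta=d^{-1}\mathbb Z\cap[-K,K]$, the estimator and the test are
\begin{equation}
\begin{gathered}
\widehat\vartheta\in\arg\max_{\vartheta\in\Theta}\FF(H(\vartheta)),\qquad
\widehat u\in\arg\max_{|v|=1}v^\top H(\widehat\vartheta)v,\\
\text{reject }L_0=0\text{ if }\FF(H(\widehat\vartheta))>d/\log d.
\end{gathered}\label{eq:estimator}
\end{equation}

\section{Weak dependence and overlap geometry}\label{sec:geometry}

\subsection{Regular processes}

In this subsection the drift is fixed. Extend $Z$ to negative times, and let $\E_{t,h}$ denote conditional expectation given its increments on $(t-h,t]$. Following the approach of \citet{Wu2005}, call an adapted real process $f$ \emph{regular} if, for all $p\ge2$ and $h\ge0$,
\[
\sup_t\|f_t\|_{L^p}\le C_p,\qquad\sup_t\|f_t-\E_{t,h}f_t\|_{L^p}\le C_pe^{-ch}.
\]
Regularity is preserved by products and by $1$-Lipschitz maps vanishing at zero. Kunita's inequality \citep[Theorem~4.4.23]{Applebaum2009} bounds the $L^p$ norm of a compensated Poisson integral of a deterministic function by $C_p$ times the sum of its $L^2$ and $L^p$ norms under the intensity measure. Thus, for deterministic $g$,
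\[
\Big\|\int\ip{g(s)}{dZ_s}\Big\|_{L^p}\le C_p\big(\|g\|_{L^2(ds)}+\|g\|_{L^p(ds)}\big).
\]
Consequently $\ip x{X_t}$ is regular, uniformly in $|x|=1$, whenever the symmetric part of the drift is at least $(a/2)I_d$. This holds both in stationarity and for $X_0=0$.

\begin{lemma}\label{lem:regular}
If $f$ is regular and $I$ is an interval of length at most $\ell$, where $\ell\ge1$, then
\[
\Big\|\int_I(f_t-\E f_t)\,dt\Big\|_{L^p}\le C_p\sqrt\ell,\qquad
\Var\Big(\int_If_t\,dt\Big)\le C\ell\sup_t\|f_t\|_{L^2}.
\]
\end{lemma}

\begin{proof}
Write $f_t-\E f_t=\sum_{k\ge0}f_t^k$ with $f^k_t=(\E_{t,k+1}-\E_{t,k})f_t$. Cut $I$ into pieces of length $k+1$. The integrals of $f^k$ over alternate pieces are independent and centered. The Marcinkiewicz--Zygmund inequality gives $\|\int_If^k\|_{L^p}\le C_p(k+1)\sqrt\ell\sup_t\|f_t^k\|_{L^p}$. Sum over $k$, using $\|f^k_t\|_{L^p}\le C_pe^{-ck}$ for the first claim and $\|f_t^k\|_{L^2}^2\le Ce^{-ck}\|f_t\|_{L^2}$ for the second.
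\end{proof}

\subsection{The one-mode model}

From here to the end of Section~\ref{sec:above}, we take $r=1$ and $X_0=0$. We write $S,\theta,u,\Lambda$ for $S_0,\theta_1,u_1,\Lambda(\theta_1)$, and $H_t=H_t(\theta)$. Section~\ref{sec:main} reduces the general model to this one.

Let $\PP$ be the joint law of $(u,X)$, and let $\PP_0$ be the law of $X$ with drift $S$. Put
\[
\LR_v(t)=e^{v^\top H_tv},\quad\Lb(t)=\int\LR_v(t)\,dv,\quad
\Pi_t(dv)=\frac{\LR_v(t)\,dv}{\Lb(t)},\quad P_t=\int vv^\top\,\Pi_t(dv).
\]
Then $\Lb(t)$ is the likelihood ratio of the path on $[0,t]$, and $\Pi_t$ is the posterior law of $u$. If $v$ is drawn from $\Pi_t$, independently of $u$ given the path, Bayes' formula gives
\begin{equation}
(v,X_{[0,t]})\overset{\text{law}}=(u,X_{[0,t]}),\qquad\E\ip uv^2=\E\|P_t\|_F^2.\label{eq:bayes}
\end{equation}
For $t\le t'$ we have $\E[\Lb(t)/\Lb(t')]=\E_0\Lb(t)=1$. Therefore
\begin{equation}
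\PP\big(\Lb(t')\le\Lb(t)/d\big)\le1/d,\qquad\text{and in particular}\qquad\PP\big(\Lb(t')\le1/d\big)\le1/d.\label{eq:Llower}
\end{equation}

\subsection{A dynamical overlap}

Orthogonal modes can interact through $S$, so their inner product alone does not measure their overlap. Let $\mathcal M$ consist of $N$, $N^2$ and the matrices
\[
e^{a(s+t)/2}e^{-sS}\Omega e^{-tS^\top},\qquad s,t\ge0,\quad\Omega\in\{I_d,\Sigma\}.
\]

\begin{definition}\label{def:overlap}
The \emph{overlap} of two vectors and the \emph{defect} of a unit vector are
\[
D(u,v)=\sup_{M\in\mathcal M}|u^\top Mv|,\qquad\omega(u)=\sup_{M\in\mathcal M}|u^\top Mu-\tau(M)|.
\]
\end{definition}

The overlap is symmetric and is a seminorm in each argument. For unit vectors, $|\ip uv|\le D(u,v)\le D_*$ with a constant $D_*$. By \eqref{eq:duhamelG}, each $M=G(s)\Omega G(t)^\top$ satisfies
\begin{equation}
|u^\top Mv|\le CD(u,v)e^{-c(s+t)},\qquad|u^\top Mu-\tau(M)|\le C\omega(u)e^{-c(s+t)}.\label{eq:Goverlap}
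\end{equation}
Comparison with Gaussian moments gives, for $|e|=1$ and $0\le x<1$,
\begin{equation}
\int\exp\big(\tfrac12xd\ip ev^2\big)\,dv\le(1-x)^{-1/2}.\label{eq:spheremgf}
\end{equation}

\begin{lemma}\label{lem:overlap}
There is $c_0>0$ such that, for every unit vector $w$,
\[
\int\omega(v)^2dv\le\frac Cd,\qquad\int e^{c_0dD(w,v)^2}dv\le2,\qquad\int D(w,v)^2\,\Pi_t(dv)\le C\|P_t\|_{\op}.
\]
\end{lemma}

\begin{proof}
Each two-parameter family $M(s,t)$ in $\mathcal M$ is the integral of $\partial_s\partial_tM$ over $[s,\infty)\times[t,\infty)$, and $\|\partial_s\partial_tM\|_{\op}\le Ce^{-a(s+t)/2}$. By Cauchy--Schwarz, there is a probability measure $\pi$ on matrices of operator norm at most $C$ such that $\sup_{M\in\mathcal M}\phi(M)^2\le\int\phi(B)^2\pi(dB)$ for every linear functional $\phi$. By Jensen's inequality it suffices to prove each claim for a single such $B$. The first is then the variance bound for a quadratic form on the sphere, the second follows from \eqref{eq:spheremgf}, and the third from the definition of $P_t$.
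\end{proof}

We also need the fourth-order quantity
\[
\kappa(u,v)=\int\Big(\int_0^\infty\ip u{G(s)z}\ip v{G(s)z}\,ds\Big)^2\nu(dz).
\]
It is $C$-Lipschitz on the product of spheres by the fourth-moment bound on $\nu$, and its mean is $\kappa$. Concentration on the sphere shows that $\kappa(u,v)$ and $\int\kappa(u,v)\,dv$ each differ from $\kappa$ by more than $\varepsilon$ only on a set of measure at most $Ce^{-c\varepsilon^2d}$.

\section{The likelihood below the critical horizon}\label{sec:below}

Throughout this section we assume $\limsup\alpha\Lambda<1$.

\subsection{A local second moment}

A unit vector $v$ is \emph{$\delta$-good at time $t$} if
\[
\omega(v)\le\delta\qquad\text{and}\qquad\int_0^t\ip v{X_s}^{100}ds\le\delta^{-3}d.
\]
Let $\mathcal G$ be the event that both $u$ and $v$ are $\delta$-good at time $t$.

\begin{proposition}\label{prop:local}
There are $c_1,\delta_0>0$ such that, for each $\delta\le\delta_0$, all large $d$ and all $t\le T$,
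\begin{equation}
\iint_{D(u,v)\le\delta}e^{c_1dD(u,v)^2}\,\E_0\big[\LR_u(t)\LR_v(t)\one_{\mathcal G}\big]\,du\,dv\le C.\label{eq:local}
\end{equation}
\end{proposition}

\begin{proof}
Fix $u,v$ such that $\omega(u)$, $\omega(v)$ and $D=D(u,v)$ are at most $\delta$. Set
\[
q=\ip uv,\quad\beta=\theta^2q,\quad m_s=\ip u{X_s},\quad m'_s=\ip v{X_s},\quad\mathcal I=\int_0^tm_sm_s'\,ds.
\]
In the first two steps, expectations, variances and cumulants without a subscript refer to the drift $\widetilde A=S+\theta(uu^\top+vv^\top)$. Its symmetric part is at least $(a/2)I_d$ for small $\delta$. By \eqref{eq:girsanov},
\begin{equation}
\E_0[\LR_u\LR_v\one_{\mathcal G}]=\E[e^{\beta\mathcal I}\one_{\mathcal G}].\label{eq:twomodes}
\end{equation}

\emph{Step 1: truncation.} We show that
\begin{equation}
\log\E[e^{\beta\mathcal I}\one_{\mathcal G}]\le\beta\,\E\mathcal I+\tfrac12\beta^2\Var\mathcal I+Cd|q|^{5/2}.\label{eq:expansion}
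\end{equation}
We may assume $q\ne0$. Let $k=|q|^{-1/20}$, and let $\varphi$ be the projection onto $[-k,k]$. Both $m_s$ and $m_s'$ are integrals of exponentially decaying deterministic kernels against $dZ$. Let $\check m_s$ and $\check m_s'$ be the parts of these integrals over $(s-k,s]$, and put $f_s=\varphi(\check m_s)\varphi(\check m_s')$.

On $\mathcal G$, since $|q|\le\delta$,
\begin{equation}
\int_0^t|mm'-\varphi(m)\varphi(m')|\le\int_0^t\big(m^2\one_{|m|>k}+m'^2\one_{|m'|>k}\big)\le2\delta^{-3}k^{-98}d\le2|q|^{1.9}d.\label{eq:amplitude}
\end{equation}

For $i\ge0$, let $e_i(s)$ be the sum of the absolute contributions of the increments on $(i,i+1]$ to $m_s-\check m_s$ and to $m'_s-\check m'_s$. Then
\[
|\varphi(m_s)\varphi(m_s')-f_s|\le4k^2\sum_i\min\{1,e_i(s)\}.
\]
We have $e_i(s)=0$ for $s<i+k$, and $\E e_i(s)\le Ce^{-a(s-i)/2}$. The variables $U_i=\int_i^\infty e^{a(s-i)/4}e_i(s)\,ds$ are independent, with $\E U_i\le Ce^{-ak/4}$. Splitting at $s-i=(4/a)\log(1+U_i)$ gives $\int\min\{1,e_i(s)\}\,ds\le C\log(1+U_i)$. Take $p=|q|^{-1/2}$. Then $Cp|\beta|k^2\le1$ for small $\delta$, so
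\begin{equation}
\E\exp\Big(p|\beta|\int_0^t|\varphi(m)\varphi(m')-f|\Big)\le\prod_{i\le t}(1+\E U_i)\le\exp\big(Cde^{-ak/4}\big).\label{eq:memory}
\end{equation}

We use the following bound of \citet[Chapter~9]{FMN2016}. If $n$ variables bounded by $B$ have a dependency graph of maximal degree less than $g$, then the $j$th cumulant of their sum is at most $nj^{j-2}(2g)^{j-1}B^j$ in absolute value. It applies to the integrals of $f$ over unit intervals, with $n\le Cd$, $B=k^2$ and $g\le Ck$. With $p'=p/(p-1)$, summing the cumulant series gives
\begin{equation}
\frac1{p'}\log\E e^{p'\beta\int_0^tf}\le\beta\,\E\int_0^tf+\frac{p'\beta^2}2\Var\int_0^tf+Cd|q|^3k^8.\label{eq:cumulant}
\end{equation}
The process $mm'-f$ is regular uniformly in $q$, and $\|m_sm_s'-f_s\|_{L^2}\le Ck^{-40}=Cq^2$. By Lemma~\ref{lem:regular}, replacing $\int_0^tf$ by $\mathcal I$ changes the mean by $O(dq^2)$ and the variance by $O(d|q|)$. Also $p'=1+O(|q|^{1/2})$ and $|q|^3k^8=|q|^{2.6}$. H\"older's inequality and \eqref{eq:amplitude}--\eqref{eq:cumulant} now give \eqref{eq:expansion}.

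\emph{Step 2: the first two moments.} Let $g_u(s)=e^{-s\widetilde A^\top}u$ and $\bar g_u(s)=G(s)^\top u$. Put
\[
\epsilon_u(s)=u^\top G(s)u-\tau(G(s)),\qquad b_u(s)=u^\top G(s)v.
\]
Define the same functions with $u$ and $v$ exchanged, and extend all of them by zero to $s<0$. Equation \eqref{eq:G} reads $\bar g_u'=-\widetilde A^\top\bar g_u+\theta\epsilon_uu+\theta b_uv$. Hence, with $*$ denoting convolution,
\begin{equation}
\bar g_u=g_u+\theta\,\epsilon_u*g_u+\theta\,b_u*g_v.\label{eq:duhamel}
\end{equation}
By \eqref{eq:Goverlap}, $|\epsilon_u(s)|\le C\delta e^{-cs}$ and $|b_u(s)|\le CDe^{-cs}$. In particular, $|g_u(s)-\bar g_u(s)|\le C\delta e^{-cs}$.

Write $[g,\tilde g](y)=\int g(s+y)^\top\Sigma\tilde g(s)\,ds$. By \eqref{eq:Goverlap}, uniformly in $y$, both $[g_u,g_u](y)$ and $[g_v,g_v](y)$ equal $\psi(|y|)+O(\delta)$, and $[\bar g_u,\bar g_v](y)=O(D)$. Substituting \eqref{eq:duhamel} and its counterpart for $v$ gives
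\[
[\bar g_u,\bar g_v]=[g_u,g_v]+\theta[b_u*g_v,g_v]+\theta[g_u,b_v*g_u]+O\Big(\delta\sup_y|[g_u,g_v](y)|+\delta D\Big).
\]
For small $\delta$, this first yields $\sup_y|[g_u,g_v](y)|\le CD$. Evaluating it at zero then yields
\begin{equation}
\E\mathcal I=t[g_u,g_v](0)+O(1)=t\,u^\top\Big(\int_0^\infty\{G\Sigma G^\top-\theta\psi(G+G^\top)\}\Big)v+O(1+d\delta D).\label{eq:mean}
\end{equation}
The $O(1)$ term accounts for the initial value, whose effect decays exponentially.

In stationarity, the covariance of $m_ym_y'$ and $m_0m_0'$ is
\begin{multline*}
[g_u,g_u](y)\,[g_v,g_v](y)+[g_u,g_v](y)\,[g_v,g_u](y)\\
+\iint\ip{g_u(s+y)}z\ip{g_v(s+y)}z\ip{g_u(s)}z\ip{g_v(s)}z\,\nu(dz)\,ds,
\end{multline*}
where the last term is the fourth cumulant. Each term decays exponentially in $|y|$. Integrating over $y$ gives
\begin{equation}
\Var\mathcal I=t\Big\{2\int_0^\infty\psi^2+\kappa(u,v)\Big\}+O(1+d\delta).\label{eq:variance}
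\end{equation}
Combining \eqref{eq:twomodes}, \eqref{eq:expansion}, \eqref{eq:mean} and \eqref{eq:variance} with the definition of $N$, we obtain
\begin{equation}
\E_0[\LR_u\LR_v\one_{\mathcal G}]\le C\exp\Big\{\theta^2t\ip uv\ip{Nu}v+CdD^2\big(\sqrt\delta+|\kappa(u,v)-\kappa|\big)\Big\}.\label{eq:pair}
\end{equation}

\emph{Step 3: integration.} The quadratic form $v\mapsto\ip uv\ip{Nu}v$ has at most one positive eigenvalue, namely $\frac12(u^\top Nu+|Nu|)$. Since $\omega(u)\le\delta$, we have $\theta^2(u^\top Nu+|Nu|)\le\Lambda+C\sqrt\delta$. Choose $x<1$ with $\limsup\alpha\Lambda<x^2$. For small $\delta$, the first term in the exponent of \eqref{eq:pair} is at most $\frac12x^2d\ip ev^2$ for a unit vector $e=e(u)$.

Choose $\varepsilon$, $c_1$ and $\delta_0$ so that $c_1+C(\sqrt{\delta_0}+\varepsilon)\le(1-x)c_0$. On the set $|\kappa(u,v)-\kappa|\le\varepsilon$, apply H\"older's inequality with exponents $1/x$ and $1/(1-x)$, then \eqref{eq:spheremgf} and Lemma~\ref{lem:overlap}. This part of \eqref{eq:local} is bounded. The remaining part is at most $C\exp(C\delta^2d-c\varepsilon^2d)$, which is bounded after decreasing $\delta_0$.
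\end{proof}

\subsection{Rotating posterior samples}

Call $v$ \emph{typical at time $t$} if
\[
\omega(v)\le d^{-1/4},\qquad\int_0^t\ip v{X_s}^{100}ds\le C_0d,\qquad|v^\top H_tv|\le C_0d.
\]
Under $\PP$, with $m_s=\ip u{X_s}$,
\begin{equation}
u^\top H_tu=\frac{\theta^2}2\int_0^tm_s^2\,ds-\theta\int_0^tm_s\ip u{dW_s}.\label{eq:trueenergy}
\end{equation}
By Lemmas~\ref{lem:regular} and~\ref{lem:overlap}, we can fix $C_0$ so that $u$ is typical with probability tending to one, uniformly in $t\le T$. By \eqref{eq:bayes}, the same holds for a sample from $\Pi_t$.

The next lemma shows that a posterior which rarely produces a large overlap does so only with exponentially small probability.

\begin{lemma}\label{lem:rotation}
Fix a sufficiently small $\delta\le\delta_0$. If $t=t_d\le T$ and $\E\|P_t\|_F^2\to0$, then, with probability tending to one,
\[
\Pi_t(\mathcal A)\le e^{-c_1\delta^2d/4},\qquad\text{where }\mathcal A=\{v\text{ typical at time }t:D(u,v)\ge\delta\}.
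\]
\end{lemma}

\begin{proof}
We suppress $t$ and write $\mu(dv)=\LR_v\,dv$. We first check that $\max\{\lambda_1(H),0\}=O_\PP(d)$. With probability tending to one, typical vectors carry half of the posterior mass, so $\Lb\le2e^{C_0d}$. If $e$ is a leading eigenvector of $H$, the set $\{\ip ev^2\ge1/2\}$ has measure at least $e^{-d}$. When $\lambda_1(H)\ge0$, Jensen's inequality on this set gives
\[
\log\Lb\ge-d+\tfrac13\lambda_1(H)-|\tr H|/(d-1).
\]
Since $\tr H=O_\PP(d^2)$, the bound follows.

We can therefore choose $\varepsilon=\varepsilon_d\to0$, with $\varepsilon\ge d^{-1/4}$, such that with probability tending to one
\[
\|P\|_{\op}\le\varepsilon^3,\qquad\Pi(v\text{ is not typical})\le\varepsilon,\qquad\lambda_1(H)\le\varepsilon^{-1/2}d.
\]
Fix $u$ and such a path. Let $R=\lceil4D_*^2/\delta^2\rceil$, $\gamma=\mathcal N(0,I_d/d)$ and $\hat x=x/|x|$. Let $\mathcal E$ be the set of $(x_1,\dots,x_R)\in(\R^d)^R$ such that $\hat x_1\in\mathcal A$, every $\hat x_i$ is typical, and
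\[
\big||x_i|-1\big|\le\varepsilon\ \ (i\ge1),\qquad D(u,\hat x_i)\le\varepsilon\ \ (i\ge2),\qquad D(\hat x_i,\hat x_j)\le\varepsilon\ \ (i\ne j).
\]
Lemma~\ref{lem:overlap} gives $\Pi(D(w,\cdot)>\varepsilon)\le C\varepsilon$ for every unit $w$. Radius and direction are independent under $\gamma$. Hence, for large $d$,
\begin{equation}
\mathcal W:=\int_{\mathcal E}\prod_{i=1}^R\LR_{\hat x_i}\,d\gamma^{\otimes R}\ge\tfrac12\,\mu(\mathcal A)\,\Lb^{R-1}.\label{eq:Wlower}
\end{equation}

Let $O$ be an orthogonal $R\times R$ matrix whose first column has all entries $R^{-1/2}$, and put $z_i=\sum_jO_{ij}x_j$. The map $(x_i)\mapsto(z_i)$ preserves $\gamma^{\otimes R}$. The set $\mathcal E$ and the integrand in \eqref{eq:Wlower} are invariant under sign changes of the individual $x_j$. By Khintchine's inequality and convexity, the average of $\ip{z_i}{X_s}^{100}$ over these signs is at most $C\sum_jO_{ij}^2\ip{x_j}{X_s}^{100}$. Thus, on a subset $\mathcal E'$ carrying at least half of $\mathcal W$,
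\[
\sum_i\int_0^t\ip{z_i}{X_s}^{100}ds\le CRd\le\tfrac12\delta^{-3}d.
\]
Here $C$ does not depend on $\delta$, and the last inequality holds for small $\delta$.

In the rest of the proof, implicit constants may depend on $R$. On $\mathcal E'$, expanding the sums gives
\[
|z_i|=1+O(\varepsilon),\qquad\omega(\hat z_i)=O(\varepsilon),\qquad D(u,\hat z_i)=R^{-1/2}D(u,\hat x_1)+O(\varepsilon).
\]
Consequently every $\hat z_i$ belongs to
\[
\mathcal B=\big\{v\ \delta\text{-good}:\ \delta/\sqrt{2R}\le D(u,v)\le\delta\big\}.
\]
Moreover, $\sum_iz_i^\top Hz_i=\sum_ix_i^\top Hx_i$, and each term on the right is $O(d)$. Each term on the left is at most $2\varepsilon^{-1/2}d$, and is therefore $O(\varepsilon^{-1/2}d)$ in absolute value. Normalizing the vectors changes both sums by $o(d)$. It follows that $\mathcal W\le e^{o(d)}\mu(\mathcal B)^R$. With \eqref{eq:Wlower}, this gives
\[
\Pi(\mathcal A)\le e^{o(d)}\big(\mu(\mathcal B)/\Lb\big)^R.
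\]
Proposition~\ref{prop:local} gives $\E[\mu(\mathcal B)\one_{u\text{ is }\delta\text{-good}}]\le Ce^{-c_1\delta^2d/(2R)}$. Markov's inequality and \eqref{eq:Llower} complete the proof.
\end{proof}

\subsection{Propagation in time}

\begin{proposition}\label{prop:below}
We have $\E\|P_T\|_F^2\to0$. Moreover, $\PP(B)\le C\sqrt{\PP_0(B)}+o(1)$, uniformly over events $B$ determined by $X_{[0,T]}$.
\end{proposition}

\begin{proof}
Fix $\delta$ as in Lemma~\ref{lem:rotation}. By \eqref{eq:trueenergy} and Lemma~\ref{lem:regular}, there is a constant $b>0$ such that, for $t\le t'\le\min(t+bd,T)$,
\begin{equation}
\LR_u(t')\le e^{c_1\delta^2d/8}\LR_u(t)\label{eq:increment}
\end{equation}
with probability tending to one.

Suppose that $\E\|P_t\|_F^2\to0$, and draw $v$ from $\Pi_{t'}$. By \eqref{eq:bayes} and \eqref{eq:Llower}, with probability tending to one, $v$ is typical at time $t$, it satisfies \eqref{eq:increment} in place of $u$, and $\Lb(t')\ge\Lb(t)/d$. Under these conditions, the density of $\Pi_{t'}$ with respect to $\Pi_t$ is at most $de^{c_1\delta^2d/8}$. Lemma~\ref{lem:rotation} therefore gives $\PP(D(u,v)\ge\delta)\to0$.

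For fixed $x\in(0,\delta)$, Proposition~\ref{prop:local} at time $t'$ gives
\[
\PP\big(x\le D(u,v)\le\delta,\ \mathcal G,\ \Lb(t')\ge1/d\big)\le Cde^{-c_1x^2d}.
\]
Thus $D(u,v)\to0$ in probability, and $\E\|P_{t'}\|_F^2\to0$ by \eqref{eq:bayes}. Starting from $P_0=I_d/d$, a bounded number of steps reaches $T$.

At time $T$, let $\mathcal C$ be the event that pairs of $\delta$-good vectors with overlap at most $\delta$ have $\Pi_T^{\otimes2}$-mass at least $1/2$. We have shown that $\PP(\mathcal C)\to1$. Proposition~\ref{prop:local} gives $\E_0[\Lb(T)^2\one_{\mathcal C}]\le C$, and the second claim follows by Cauchy--Schwarz.
\end{proof}

\section{The likelihood above the critical horizon}\label{sec:above}

We now assume $\liminf\alpha\Lambda>1$. Since $\tau(N^2)\le C\tau(N)$, this implies $\tau(N)\ge c$. Until the last step, we condition on a mode $u$ with $\omega(u)\le d^{-1/4}$ and $|\int\kappa(u,v)\,dv-\kappa|\le d^{-1/4}$. Such modes have probability tending to one. The statistics constructed here are used only in the proof.

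\subsection{An observable score process}

Let $\psi_W$ be defined as $\psi$, with $I_d$ in place of $\Sigma$. For $s\le t$, put
\begin{align*}
\widehat\psi(t,s)&=\psi_W(t-s)+\frac1d\sum_{0<y\le s}\ip{G(t-y)\Delta J_y}{G(s-y)\Delta J_y},\\
\zeta_t&=\int_0^t\big\{G(t-s)-\theta\widehat\psi(t,s)I_d\big\}\,dY_s+\int_0^tG(t-s)\,dJ_s.
\end{align*}
Recall that $dY_s=dW_s-\theta um_s\,ds$. Write $\zeta=\zeta^0+\zeta^1$, where $\zeta^0$ has $dW$ in place of $dY$. The \emph{stationary versions} of these processes and of $m$ have lower limits $-\infty$ in place of $0$.

\begin{lemma}\label{lem:score}
The process $\ip x{\zeta_t}$ is regular, uniformly in $|x|=1$. The stationary versions satisfy
\[
\E[\zeta^0_t\zeta_t^{0\top}]=N,\qquad\E|\zeta_t^1|^2\le C,\qquad\big|\E[\zeta_tm_t]-Nu\big|\to0.
\]
\end{lemma}

\begin{proof}
Jensen's inequality gives $\int(|z|^2/d)^p\nu(dz)\le K_{2p}$ for $p\ge1$. By Kunita's inequality, $\|\widehat\psi(t,s)\|_{L^p}\le C_pe^{-c(t-s)}$, and the jumps before $t-h$ contribute at most $C_pe^{-c\max(h,t-s)}$ in $L^p$. The Brownian integral in $\zeta^0$ is centered Gaussian given $J$, and
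\[
\zeta_t^1=-\theta\int^t\{G(t-s)-\theta\widehat\psi(t,s)I_d\}u\,m_s\,ds.
\]
These facts give regularity and the bound on $\zeta^1$.

In stationarity, $\E\widehat\psi(t,s)=\psi(t-s)$. The variance formula for Poisson sums gives $\int_{-\infty}^t\Var\widehat\psi(t,s)\,ds=\kappa/2$. Conditioning on $J$ therefore yields $\E[\zeta^0\zeta^{0\top}]=N$.

By \eqref{eq:duhamel} without the second mode, we may replace $m_t$ by $\bar m_t=\int_{-\infty}^tu^\top G(t-s)\,dZ_s$, also inside $\zeta^1$, at a cost $o(1)$ in $\E[\zeta_tm_t]$. We have
\[
\E[\zeta^0_t\bar m_t]=\int_0^\infty\{(G-\theta\psi I_d)G^\top+G\nu_2G^\top\}u,
\]
and $\E[\bar m_s\bar m_t]=\psi(t-s)+o(1)$ by \eqref{eq:Goverlap}. Since $\bar m$ is centered, the covariance of $\widehat\psi(t,s)$ and $\bar m_s\bar m_t$ is a third cumulant. Hence
\begin{align*}
\int_{-\infty}^t\Cov\big(\widehat\psi(t,s),\bar m_s\bar m_t\big)ds
&=\iint_{0\le x\le y}\int\frac{\ip{G(x)z}{G(y)z}}d\ip u{G(x)z}\ip u{G(y)z}\,\nu(dz)\,dx\,dy\\
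&=\frac12\int\kappa(u,v)\,dv=\frac\kappa2+o(1).
\end{align*}
Thus $\E[\zeta^1_t\bar m_t]=-\theta\int_0^\infty\psi\,(G-\theta\psi I_d)u+\frac12\theta^2\kappa u+o(1)$. The two contributions add up to $Nu+o(1)$.
\end{proof}

Let $h=\log^2d$. For $t\ge h$, replace $\zeta_t$ and $m_t$ by the images of their stationary versions under $\E_{t,h}$, and do the same for $\zeta^0,\zeta^1$ and for $m$ inside $dY$. The error is smaller than every power of $d$ in every $L^p$. It is therefore negligible in the integrals and fixed-degree polynomials below. We make this replacement in all calculations under $\PP$; the statistics themselves use the observed processes.

\subsection{Self-avoiding products}

Let $T_1<T$ be a fixed fraction of $T$ with $\liminf T_1\Lambda/d>1$. Divide $[0,T_1]$ into $n=\lfloor T_1/(\ell+h)\rfloor$ blocks $I_j$ of length $\ell=\log^3d$, each preceded by a gap of length $h$. Fix $\varrho>1$ such that $n\ell\Lambda/d\ge\varrho$ for large $d$. Define
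\[
\Psi_j=-\frac\theta{n\ell\Lambda}\int_{I_j}\big(\zeta_t\,dY_t^\top+dY_t\,\zeta_t^\top\big).
\]
After the replacement, these matrices are independent and identically distributed. Write $\Psi_j=Q/n+V_j$ with $\E V_j=0$. By Lemma~\ref{lem:score},
\[
Q=\frac{\theta^2}\Lambda(wu^\top+uw^\top),\qquad w=Nu+o(1).
\]
The two possibly nonzero eigenvalues of $Q$ are $\theta^2(\ip uw\pm|w|)/\Lambda$. The first is $1+o(1)$ and equals $\|Q\|_{\op}$. The squared projections of $u$ on the corresponding eigenvectors are $\frac12(1\pm\ip uw/|w|)$. Therefore, for each fixed $k$,
\begin{equation}
u^\top Q^{2k+1}u\ge\frac{\tau(N)}{\sqrt{\tau(N^2)}}-o(1)\ge c-o(1).\label{eq:signal}
\end{equation}

Put $\VV(M)=n\E[V_1MV_1]$.

\begin{lemma}\label{lem:variance}
For every matrix $M$,
\begin{equation}
n\,\E\big(\tr V_1M\big)^2\le C\|M\|_F^2/d.\label{eq:flat}
\end{equation}
For $M\succeq0$ we have $\VV(M)\preceq C\tau(M)I_d$. For each fixed $p$ we have $\VV^p(I_d)\preceq(C\varrho^{-p}+o(1))I_d$, with $C$ independent of $p$.
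\end{lemma}

\begin{proof}
Put $B=M+M^\top$. Then
\[
n\ell\Lambda\tr\Psi_1M=-\theta\int_{I_1}\ip{B\zeta_t}{dW_t}+\theta^2\int_{I_1}\ip{Bu}{\zeta_t}m_t\,dt.
\]
Its variance is at most $C\ell\|M\|_F^2$, by It\^o's isometry and Lemma~\ref{lem:regular}. This proves \eqref{eq:flat}. Applying \eqref{eq:flat} to rank-one matrices gives $\VV(xx^\top)\preceq C|x|^2I_d/d$, and hence the second claim.

Let $\Phi=-\theta\int_{I_1}(\zeta^0\,dW^\top+dW\zeta^{0\top})$. We have $\E\|\Phi\|_F^2\le C\ell d^2$, whereas $\E\|n\ell\Lambda V_1-\Phi\|_F^2\le C\ell d$ by Lemmas~\ref{lem:regular} and~\ref{lem:score}. For symmetric $M,M'$ of bounded operator norm, It\^o's isometry gives
\[
\E\tr(M'\Phi M\Phi)=\theta^2\ell\{\tr M\,\tr(M'N)+\tr M'\,\tr(MN)+O(d)\}.
\]
Thus $\tau(M'\VV(M))=\tau(M'\VV_0(M))+o(1)$, where
\[
\VV_0(M)=\frac{\theta^2d}{n\ell\Lambda^2}\{\tau(M)N+\tau(MN)I_d\}.
\]
For the inner product $\tau(MM')$, the operator $\VV_0$ is self-adjoint with norm $d/(n\ell\Lambda)\le1/\varrho$. Replacing one factor at a time gives $\tau(\VV^p(I_d))=\tau(\VV_0^p(I_d))+o(1)\le\varrho^{-p}+o(1)$. Now apply the second claim to $\VV^{p-1}(I_d)$.
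\end{proof}

Fix $k\ge1$ and set $\varepsilon=\varrho^{-k}$. We introduce an auxiliary observation $y=\sqrt\varepsilon\,u+\xi$, where $\xi\sim\mathcal N(0,I_d/d)$ is independent of everything else, and put
\[
x=\sum_{j_1,\dots,j_k\text{ distinct}}\Psi_{j_k}\cdots\Psi_{j_1}y,\qquad v=x/|x|.
\]
If $x=0$, let $v$ be any fixed unit vector.

\begin{lemma}\label{lem:amplify}
For every $\eta\in(0,1)$ there is $b>0$, independent of $k$, such that
\[
\PP\big(\ip vu\ip v{Nu}\ge b\big)\ge1-\eta-o(1).
\]
\end{lemma}

\begin{proof}
Condition on $y$ with $|y|\le3$ and $Qy=\sqrt\varepsilon\,Qu+o(1)$, which has probability tending to one. Expand each $\Psi_j$ as $Q/n+V_j$, and sum over the indices of the factors $Q/n$. This expresses $x$ as a sum of $2^k$ terms, each equal to a deterministic factor $1+o(1)$ times
\[
x_{\mathbf e}=\sum_{j_1,\dots,j_p\text{ distinct}}Q^{e_p}V_{j_p}Q^{e_{p-1}}\cdots Q^{e_1}V_{j_1}Q^{e_0}y,\qquad p+e_0+\dots+e_p=k.
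\]
Let $B$ be either $I_d$ or the projection onto the range of $Q$. In $\E|Bx_{\mathbf e}|^2$, two index sequences contribute only if one is a permutation $\sigma$ of the other.

\emph{Nontrivial permutations.} We show that each $\sigma\ne\mathrm{id}$ contributes $O(d^{-1/2})$. Here constants may depend on $k$. That a bound such as \eqref{eq:flat} suppresses crossing pairings is the principle behind \citet{BBvH2023}; we give a direct argument.

Write $\sqrt n\,V_1=\sum_a\xi_aA_a$, with $\xi_a$ orthonormal in $L^2$ and $A_a$ deterministic and symmetric. Lemma~\ref{lem:variance} gives
\begin{equation}
\sum_aA_a^2\preceq CI_d,\qquad\sum_a(\tr A_aM)^2\le\frac Cd\|M\|_F^2,\qquad\Big\|\sum_at_aA_a\Big\|_F^2\le\frac Cd\sum_at_a^2,\label{eq:coefficients}
\end{equation}
where the third bound is the adjoint of the second. Consider the tensor
\[
\mathsf T(a_1,\dots,a_p)=BQ^{e_p}A_{a_p}\cdots Q^{e_1}A_{a_1}Q^{e_0}y\in\R^d.
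\]
It has bounded Euclidean norm. The contribution of $\sigma$ is at most $|\ip{\mathsf T}{\mathsf T^\sigma}|$, where $\mathsf T^\sigma$ has its arguments permuted.

Choose $i$ such that $\sigma$ does not preserve $\{1,\dots,i\}$. View both tensors as matrices whose columns are indexed by $(a_1,\dots,a_i)$, and whose rows are indexed by the other arguments and the coordinate in $\R^d$. The matrix of $\mathsf T$ factors through $\R^d$, so its nuclear norm is $O(\sqrt d)$. It suffices to show that the matrix of $\mathsf T^\sigma$ has operator norm $O(1/d)$.

The latter is the matrix of $\mathsf T$ with columns indexed by $(a_j)_{j\in\mathcal J}$, for a set $\mathcal J$ that is not an initial segment. It acts by tensoring with $y$ and then processing the positions $j=1,\dots,p$ in order. Apart from the bounded factors $Q^{e_j}$ and $B$, position $j$ applies
\[
(z_a)_a\mapsto\sum_aA_az_a\quad\text{if }j\in\mathcal J,\qquad z\mapsto(A_az)_a\quad\text{if }j\notin\mathcal J,
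\]
and leaves all other indices unchanged. These maps have bounded norm by the first bound in \eqref{eq:coefficients}. There is $j\notin\mathcal J$ with $j+1\in\mathcal J$, and these two positions together apply
\[
(z_{a'})_{a'}\mapsto\Big(\sum_{a'}A_{a'}Q^{e_j}A_az_{a'}\Big)_a.
\]
This map first forms the three-index array $\sum_{a'}(A_{a'}Q^{e_j})\otimes z_{a'}$, and then contracts its last two indices with each $A_a$. By the third and second bounds in \eqref{eq:coefficients}, each of these operations has norm $O(d^{-1/2})$. This proves the required bound.

\emph{The identity permutation.} For $p\ge1$, its contribution is at most
\[
y^\top Q^{e_0}\,\VV\big(Q^{e_1}\VV(\cdots\VV(Q^{e_p}B^\top BQ^{e_p})\cdots)Q^{e_1}\big)\,Q^{e_0}y,
\]
with $p$ applications of $\VV$. If $B$ is the projection, or if $e_i>0$ for some $i\ge1$, then $\VV$ is applied to a bounded matrix of rank at most two. The contribution is then $O(1/d)$ by Lemma~\ref{lem:variance}. Otherwise it is at most $(C\varrho^{-p}+o(1))|Q^{k-p}y|^2$. This is at most $C\varrho^{-p}\varepsilon+o(1)$ for $p<k$, and at most $C\varepsilon+o(1)$ for $p=k$, with $C$ independent of $k$. The term with $p=0$ is $Q^ky$.

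Taking $B=I_d$ and summing $L^2$ norms gives $\E|x|^2\le C\varepsilon+o(1)$, with $C$ independent of $k$. Taking $B$ to be the projection gives $Bx=Q^ky+o_\PP(1)$. By \eqref{eq:signal}, $x^\top Qx\ge c\varepsilon-o_\PP(1)$. Markov's inequality now gives $v^\top Qv\ge c\eta$ with probability at least $1-\eta-o(1)$, which is the claim.
\end{proof}

\subsection{Removing the auxiliary observation}

We say that $\xi_d$ is \emph{bounded away from zero in probability} if, for every $\eta>0$, there is $c>0$ with $\liminf\PP(\xi_d\ge c)\ge1-\eta$.

\begin{proposition}\label{prop:above}
The sequence $d^{-1}\log\Lb(T)$ is bounded away from zero in probability.
\end{proposition}

\begin{proof}
Take $\eta$, $b$ and $v$ from Lemma~\ref{lem:amplify}. For a constant $s>0$, define
\[
\mathcal Z=\exp\Big(-s\theta\int_{T_1+h}^T\ip v{\zeta_t}\ip v{dY_t}-\frac{s^2\theta^2}2\int_{T_1+h}^T\ip v{\zeta_t}^2dt\Big).
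\]
For each fixed $y$, the vector $v$ is determined by $X_{[0,T_1]}$. Since $Y$ is a Brownian motion under $\PP_0$, we have $\E_0\mathcal Z\le1$.

Under $\PP$, given $u$, the replaced processes after time $T_1+h$ are independent of $v$. On the event in Lemma~\ref{lem:amplify}, Lemmas~\ref{lem:regular} and~\ref{lem:score} give
\[
\log\mathcal Z\ge\theta^2(T-T_1)(sb-Cs^2)-o_\PP(d).
\]
With $s=b/(2C)$, this is at least $cb^2d-o_\PP(d)$.

Let $\mathcal D$ be the density of $\mathcal N(\sqrt\varepsilon u,I_d/d)$ with respect to $\gamma=\mathcal N(0,I_d/d)$, evaluated at $y$. Then $\log\mathcal D=\varepsilon d/2+O_\PP(\sqrt d)$. Averaging now also over $u$,
\[
\E\Big[\frac{\mathcal Z}{\mathcal D\,\Lb(T)}\Big]=\iint\E_0\Big[\frac{\LR_u(T)\,\mathcal Z}{\Lb(T)}\Big]du\,\gamma(dy)=\int\E_0[\mathcal Z]\,\gamma(dy)\le1.
\]
By Markov's inequality, $\log\Lb(T)\ge(cb^2-\varepsilon/2)d-o_\PP(d)$ on an event of probability at least $1-\eta-o(1)$. Since $b$ does not depend on $k$, we may choose $k$ so that $\varepsilon=\varrho^{-k}\le cb^2$.
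\end{proof}

\section{Main threshold theorems}\label{sec:main}

We return to the stationary model with $r$ modes.

\begin{theorem}\label{thm:below}
Suppose that Assumption~\ref{ass:model} holds and that $\limsup\alpha\Lambda(\theta_j)<1$. Let $\widetilde u$ be any unit vector computed from $X_{[0,T]}$, the parameters $S_0,\nu,\theta_1,\dots,\theta_r$, and the other modes $(u_i)_{i\ne j}$. Then
\[
\E\ip{\widetilde u}{u_j}^2\to0.
\]
If the condition holds for every $j$, then the law of $X_{[0,T]}$ is contiguous to its law under $L_0=0$. In particular, no test of $L_0=0$ has both error probabilities tending to zero.
\end{theorem}

\begin{proof}
Condition on $(u_i)_{i\ne j}$, and take $S=S_0+\sum_{i\ne j}\theta_iu_iu_i^\top$ as background. It satisfies the hypotheses of the one-mode model, uniformly in the conditioning. In the norm $|M|_\tau=\tau(MM^\top)^{1/2}$, we have $|S-S_0|_\tau=O(d^{-1/2})$. Equation \eqref{eq:G} is dissipative in this norm, so $G(t)$ changes by $O(d^{-1/2}e^{-ct})$. Since $\int|Mz|^4\nu(dz)\le K_4d^2|M|_\tau^4$, the quantity $\kappa$ changes by $O(d^{-1/2})$. The same is then true of $N$ in the norm $|\cdot|_\tau$, and of $\Lambda(\theta_j)$.

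Next, start the process from zero and run it until $T+h$, where $h=\log^2d$. The Brownian contribution to $X_h$ is Gaussian with covariance at least $cI_d$. A stationary initial value adds an independent shift of expected norm at most $C\sqrt de^{-ah}$. Hence the law of $X_h$ is within $o(1)$ of the invariant law in total variation, uniformly in the modes. By the Markov property, the path on $[h,T+h]$ is within $o(1)$ of a stationary path. This also holds with the $j$th mode removed.

Apply Proposition~\ref{prop:below} on $[0,T+h]$. It gives $\E\ip{\widetilde u}{u_j}^2\le\E\|P_{T+h}\|_{\op}+o(1)\to0$. It also gives contiguity to the model without the $j$th mode. Removing the modes one at a time proves the last assertion.
\end{proof}

\begin{corollary}\label{cor:trivial}
If $\limsup\alpha\Lambda(\theta_j)<1$ for every $j$, then every estimator $\widehat L$ satisfies
\[
\E\|\widehat L-L_0\|_F^2\ge(1-o(1))\,\E\|L_0\|_F^2.
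\]
\end{corollary}

\begin{proof}
The matrix $P=\E[u_ju_j^\top\mid X]$ is positive semidefinite with trace one. Theorem~\ref{thm:below}, applied to its leading eigenvector, gives $\E\|P\|_F^2\le\E\|P\|_{\op}\to0$. So the posterior mean of $L_0$, which minimizes the risk, tends to zero in $L^2$.
\end{proof}

For the converse we need a deterministic lemma.

\begin{lemma}\label{lem:interlace}
Let $H$ be symmetric, and let $H_\perp$ be its compression to a subspace of codimension $r$. With $\FF(H_\perp)$ computed on the sphere of that subspace,
\[
\FF(H)-\FF(H_\perp)\le\lambda_1(H)-\lambda_1(H_\perp)+C_r\log d.
\]
\end{lemma}

\begin{proof}
Let $\lambda_i$ and $\mu_i$ be the decreasing eigenvalues of $H$ and $H_\perp$, and let $g=\lambda_1-\mu_1\ge0$. Interlacing gives $\lambda_{i+r}\le\mu_i$, and clearly $\lambda_i\le\mu_1+g$ for $i\le r$. Hence $\FF(H)\le g+\log\E\exp(\sum_{i\le d-r}\mu_ip_i)$, where $p$ is Dirichlet with parameters $(\frac{r+1}2,\frac12,\dots,\frac12)$. The density of this law with respect to the Dirichlet law with all parameters $\frac12$ is proportional to $p_1^{r/2}$, and is at most $C_rd^{r/2}$. The latter law defines $\FF(H_\perp)$.
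\end{proof}

\begin{theorem}\label{thm:above}
Suppose that Assumption~\ref{ass:model} holds and that $\liminf\alpha\Lambda(\theta_j)>1$ for some $j$. Let $P_{\mathcal U}$ project onto $\mathcal U=\operatorname{span}(u_1,\dots,u_r)$. Then the procedure \eqref{eq:estimator} has the following properties.
\begin{enumerate}
\item $|P_{\mathcal U}\widehat u|$ is bounded away from zero in probability. In particular, $\liminf\E|P_{\mathcal U}\widehat u|^2>0$.
\item The test rejects with probability tending to one. Under $L_0=0$, it rejects with probability tending to zero.
\end{enumerate}
Both conclusions remain true if $H(\vartheta)$ is replaced by symmetric matrices $\widehat H(\vartheta)$ with
\begin{equation}
\max_{\vartheta\in\Theta}\|\widehat H(\vartheta)-H(\vartheta)\|_{\op}=o_\PP(d/\log d)\label{eq:robust}
\end{equation}
under both hypotheses.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:regular}, It\^o's isometry and the identity $\Xi=\int X\,dW^\top-\Gamma L_0$ give
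\begin{equation}
\|\Gamma\|_F+\|\Xi\|_F=O_\PP(d^{3/2}),\qquad|\Gamma x|+|\Xi x|+|\Xi^\top x|=O_\PP(d),\label{eq:crude}
\end{equation}
for every unit vector $x$ determined by the modes.

Use the reduction in the proof of Theorem~\ref{thm:below}. Let $H'$ be the matrix \eqref{eq:H} with $\vartheta=\theta_j$, built from $S$ and the path on $[0,T+h]$. Let $H(\theta_j)$ be built from $S_0$ and the path on $[h,T+h]$. By Proposition~\ref{prop:above}, $\FF(H')/d$ is bounded away from zero in probability. Moreover,
\[
u_j^\top\big(H'-H(\theta_j)\big)u_j=O_\PP(h)-\theta_j\sum_{i\ne j}\theta_i\ip{u_i}{u_j}\,u_j^\top\Gamma u_i=O_\PP(\sqrt d).
\]
By \eqref{eq:bayes}, with probability tending to one, the set $\{v:|v^\top(H'-H(\theta_j))v|\le d^{2/3}\}$ has posterior mass at least $1/2$. Therefore $\FF(H(\theta_j))\ge\FF(H')-d^{2/3}-\log2$. This lower bound transfers to the stationary model by the total variation estimate.

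The function $\FF$ is $1$-Lipschitz in operator norm. By \eqref{eq:crude}, rounding $\theta_j$ to $\Theta$ changes it by $O_\PP(\sqrt d)$. Thus $\FF(H(\widehat\vartheta))/d$ is bounded away from zero in probability, also when $\widehat\vartheta$ is computed under \eqref{eq:robust}. In particular, the test rejects with probability tending to one.

For a unit vector $v\perp\mathcal U$ we have $\ip v{dY}=\ip v{dW}$, so $\E\exp(v^\top H(\vartheta)v)\le1$ given the modes. Let $H_\perp(\vartheta)$ be the compression to $\mathcal U^\perp$. Markov's inequality and a union bound give
\[
\max_{\vartheta\in\Theta}\FF(H_\perp(\vartheta))\le2\log d
\]
with probability tending to one. When $L_0=0$, this proves the statement about the level of the test.

Now write $H=H(\widehat\vartheta)$ and $\mu_1=\lambda_1(H_\perp)$. Since $\widehat u^\top H\widehat u\ge\lambda_1(H)-o_\PP(d)$, Lemma~\ref{lem:interlace} shows that $(\widehat u^\top H\widehat u-\mu_1)/d$ is bounded away from zero in probability. Decomposing $\widehat u$ along $\mathcal U$ and $\mathcal U^\perp$ gives
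\[
\widehat u^\top H\widehat u-\mu_1\le|P_{\mathcal U}\widehat u|\,\big(\mu_1^-+3\|HP_{\mathcal U}\|_{\op}\big).
\]
We have $\mu_1^-\le\|H\|_F/\sqrt{d-r}$, so the last factor is $O_\PP(d)$ by \eqref{eq:crude}. This proves the first assertion.
\end{proof}

\section{Computation and tuning}\label{sec:computation}

The procedure \eqref{eq:estimator} requires $O(d)$ eigendecompositions and evaluations of $\FF$. Polar integration of a Gaussian vector gives
\[
e^{\FF(H)}=\sum_{k\ge0}\frac{[x^k]\det(I_d-xH)^{-1/2}}{(d/2)(d/2+1)\cdots(d/2+k-1)},
\]
where $[x^k]$ extracts a Taylor coefficient and the $k$th term equals $\int(v^\top Hv)^kdv/k!$. After $H$ is shifted to be positive semidefinite, $O(1+\|H\|_{\op})$ terms determine $\FF(H)$ up to an additive constant, which suffices for Theorem~\ref{thm:above}. By \eqref{eq:crude}, the number of arithmetic operations is polynomial with probability tending to one.

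We now remove the knowledge of $S_0$ and $\nu$, and observe only $X_k:=X_{k\Delta_n}$ for $0\le k\le n$, where $T=n\Delta_n$. With $\Delta X_k=X_k-X_{k-1}$, put
\[
\widehat\Gamma=\Delta_n\sum_{k=1}^nX_{k-1}X_{k-1}^\top,\qquad
\widehat B=\sum_{k=1}^nX_{k-1}\Delta X_k^\top\,\one_{\{|\Delta X_k|\le\Delta_n^{1/3}\}}.
\]
Let $\widetilde S$ be the Dantzig selector \citep{CT2007}
\[
\widetilde S\in\arg\min\big\{\|S\|_1:\|\widehat B+\widehat\Gamma S^\top\|_\infty\le d^{0.51}\big\},
\]
with $\widetilde S=0$ if the program is infeasible. Obtain $\widehat S$ by setting to zero the entries of $\widetilde S$ of absolute value at most $d^{-1/3}$. Define $\widehat H(\vartheta)$ by \eqref{eq:H}, with $\widehat\Gamma$ and $\widehat\Xi=\widehat B+\widehat\Gamma\widehat S^\top$ in place of $\Gamma$ and $\Xi$.

\begin{theorem}\label{thm:adaptive}
In addition to Assumption~\ref{ass:model}, suppose that every row and column of $S_0$ has at most $d^{1/4}$ nonzero entries. Suppose that $J$ is compound Poisson with centered jumps and intensity $\bar\nu\ge0$, and that $\Delta_n\le\{(1+\bar\nu)d\}^{-4}$. Then \eqref{eq:robust} holds, including when $L_0=0$. Consequently, the conclusions of Theorem~\ref{thm:above} hold above the same critical horizon for a procedure that uses only the discrete observations, $\Delta_n$ and $K$.
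\end{theorem}

\begin{proof}
Let $X^c=X-J$ and $B=\int_0^TX\,d(X^c)^\top$, so that $\Xi=B+\Gamma S_0^\top$. The increments of $X^c$ have $L^p$ norm at most $C_p\sqrt{d\Delta_n}\le C_p\Delta_n^{3/8}$, and $n\le C\Delta_n^{-5/4}$. With probability tending to one, all of them have norm at most $\Delta_n^{1/3}$. On this event, $\widehat B$ differs from $\sum_kX_{k-1}(\Delta X_k^c)^\top$ only through intervals containing a jump. Each of these contributes at most $2\Delta_n^{1/3}|X_{k-1}|$, and the total is $O_\PP(\bar\nu d^{3/2}\Delta_n^{1/3})$. Since $\E|X_t-X_{k-1}|^2\le Cd\Delta_n$ on the $k$th interval, the Riemann-sum errors in $B$ and $\Gamma$ are $O_\PP(d^2\sqrt{\Delta_n})$. Hence
\begin{equation}
\|\widehat B-B\|_F+\|\widehat\Gamma-\Gamma\|_F=O_\PP(d^{1/6}).\label{eq:discretization}
\end{equation}

Below, expectations are conditional on the modes. Lemma~\ref{lem:regular}, the Burkholder--Davis--Gundy inequality and a union bound show that $\Gamma-\E\Gamma$ and $\int X\,dW^\top$ have entrywise maximum norm $o_\PP(d^{0.51})$. The same holds for $\Gamma L_0$, by \eqref{eq:crude} and $\|u_j\|_\infty=O_\PP(\sqrt{\log d/d})$. Thus $S_0$ is feasible with probability tending to one.

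The program separates over rows. On the event of feasibility, each row $x$ of $\widetilde S-S_0$ satisfies $\|x\|_1\le2d^{1/8}|x|$ and $\|\widehat\Gamma x\|_\infty\le2d^{0.51}$. The Brownian component gives $\E\Gamma\succeq cdI_d$. Therefore
\[
(cd-4d^{0.76})|x|^2\le x^\top\widehat\Gamma x\le4d^{0.635}|x|,
\]
so $|x|\le Cd^{-0.365}<d^{-1/3}$ for large $d$. It follows that $\widehat S-S_0$ is supported on the support of $S_0$ and has entries at most $2d^{-1/3}$ in absolute value. Bounding its row and column sums gives $\|\widehat S-S_0\|_{\op}\le2d^{-1/12}$.

Finally, we show that $\|\Gamma\|_{\op}=O_\PP(d^{1.01})$. Replace $X_t$ by $\E_{t,h}X_t$ with $h=\log^2d$, at negligible cost. The integrals of $XX^\top$ over unit intervals then split into $O(h)$ families of independent positive semidefinite matrices. Each matrix has mean at most $CI_d$, and with probability tending to one all have trace at most $d^{1.005}$. For independent positive semidefinite $M_i$ of norm at most $R$, the matrix Chernoff bound \citep[Theorem~5.1.1]{Tropp2015} gives $\E\|\sum M_i\|_{\op}\le C(\|\sum\E M_i\|_{\op}+R\log d)$. Applying it to each truncated family proves the claim.

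Together with \eqref{eq:discretization}, these bounds give $\|\widehat\Xi-\Xi\|_{\op}=O_\PP(d^{1.01-1/12})$, and \eqref{eq:robust} follows.
\end{proof}

\section{Explicit thresholds}\label{sec:explicit}

\begin{corollary}\label{cor:isotropic}
Let $S_0=a_0I_d$ and $\nu_2=\rho I_d$, and put $b=a_0+\theta$ and $\kappa_0=d^{-2}\int|z|^4\nu(dz)$. Then
\begin{equation}
\Lambda(\theta)=\frac{\theta^2}b\bigg\{\Big(1-\frac{\theta(1+\rho)}{2b}\Big)^2+\rho+\frac{\theta^2\kappa_0}{4b}\bigg\}.\label{eq:isotropic}
\end{equation}
Without jumps, $\Lambda(\theta)=(b^2-a_0^2)^2/(4b^3)$.
\end{corollary}

\begin{proof}
Here $G(t)=e^{-bt}I_d$, $\psi(t)=(1+\rho)e^{-bt}/(2b)$ and $\kappa=\kappa_0/(4b^2)$. Substitute these in \eqref{eq:N}.
\end{proof}

Formula \eqref{eq:isotropic} has two qualitative consequences. First, the sign of $\theta$ matters. The ratio of the critical horizon to $d$ tends to zero as a slow mode approaches instability ($b\downarrow0$), but stays positive for a fast mode with the same $|\theta|$. Second, the covariance of the noise does not determine the threshold. Independent coordinatewise jumps have $\kappa_0=O(1/d)$. Common Gaussian jumps with the same covariance have $\kappa_0$ of order one, and so have a strictly shorter critical horizon.

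For a numerical illustration, consider the design of \citet{Palaisti2026}, with $d=30$ and strengths $1$ and $0.7$. We approximate its background by the diagonal part $0.65I_d$. After scaling the Brownian variance to one, $\rho\approx0.61$ and $\kappa_0\approx1.33$. Formula \eqref{eq:isotropic} gives critical horizons of about $46$ and $77$; without jumps they would be about $102$ and $151$. The reported subspace errors at $T=50,100,200$ are $0.963$, $0.954$ and $0.859$, against about $0.966$ for a random subspace. Our theorems are asymptotic, so this comparison is only indicative. It suggests that little recovery is available to any method at $T=50$, whereas the error at $T=100$ is not explained by the threshold.

\section{Discussion}

The common modes of a high-dimensional L\'evy--OU drift become learnable at an explicit horizon proportional to the dimension. Detection, weak recovery and polynomial-time weak recovery all begin there. Below it, the zero matrix is an asymptotically optimal estimator of $L_0$. Under the conditions of Theorem~\ref{thm:adaptive}, the sparse component is estimated consistently in operator norm for every $\alpha>0$. This accounts for the different behavior of the two components seen by \citet{Palaisti2026}.

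The lower bound uses the dynamics mainly in Proposition~\ref{prop:local}. Its passage from small to large overlaps rests on the quadratic form of the log-likelihood and on the gradual arrival of information. It may therefore be useful in other spiked models whose likelihood ratio has infinite variance.

The results have limits. The modes are symmetric and uniformly distributed, the background is dissipative, and the Brownian component is isotropic and nondegenerate. We have not optimized the mesh condition in Theorem~\ref{thm:adaptive}. Open questions include the limiting overlap above the threshold, the behavior in the critical window, the threshold at a fixed sampling mesh, and directed modes $\theta uv^\top$.

\end{document}
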